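\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Ic}{\mathcal I}
\newcommand{\En}{\mathcal E}
\newcommand{\OU}{\mathsf O}
\newcommand{\Proj}{\mathsf P}
\newcommand{\Osc}{\mathsf H}
\newcommand{\Cset}{\widehat{\mathcal C}}
\newcommand{\ls}{\lambda_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

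\title{The Price of Not Knowing the Sketch:\\ Sharp Calibration Thresholds for a Hidden Index\\ under Gaussian Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketched calibration weights conformal scores by the likelihood ratio of a compressed covariate. Given a sufficient sketch, it pays only for the part of a covariate shift that affects the response. We determine how much of this saving survives when the sketch is unknown. The model is a known Gaussian mean shift in $\R^d$ and a single-index response with an arbitrary unknown link. The unknown index carries at most a fixed, known fraction $1/\cosh\theta$ of the Kullback--Leibler divergence $\KL$ of the shift. With $m\to\infty$ source observations and $d\ge m$, consistent calibration has a sharp threshold at
\[
\KL=\frac{\sinh\theta}{\theta}\,\log m,
\]
strictly between the $\log m$ of full weighting and the $\cosh\theta\,\log m$ of a known index. More precisely, the minimax coverage error equals, up to $o(1)$, that of an oracle who knows the index and has $m^{\tanh\theta/\theta}$ observations. Explicit signed weights attain it without estimating the index, whereas learned nonnegative weights with second moment at most $m$ cannot raise the threshold above $\log m$. For $d$ below an explicit power of $m$ the equivalent sample size is $m/d$; for the dimensions in between we find its exponent within a factor of two. In both exact regimes the threshold also applies to valid prediction sets of arbitrary shape and bounded length. For estimating coverage with polynomially many statistical queries, the equivalent size is $m^{\tanh\theta/\theta}$ already when $d\ge\log^3m$.
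\end{abstract}

\section{Introduction}

Weighted conformal prediction \cite{tibshirani} handles a change of covariate law from $P_X$ to $Q_X$ by giving each calibration score the weight $\mathrm dQ_X/\mathrm dP_X$. Importance weighting needs about $e^{\KL}$ observations, where $\KL=\KL(Q_X\|P_X)$ \cite{chatterjee}, so a sample of size $m$ absorbs a divergence of about $\log m$. Pournaderi's \emph{sketched calibration} \cite{source} uses the ratio of a compressed covariate $Z=T(X)$ instead. Its central example has $P_X=N(0,I_d)$, $Q_X=N(\mu a,I_d)$ and a response that depends on $X$ through $\ip\beta X$, for unit vectors $a$ and $\beta$. The sketch $Z=\ip\beta X$ creates no bias and keeps only the fraction $r=\ip a\beta^2$ of the divergence, so it multiplies the tolerable divergence by $1/r$. With an estimated index the guarantee weakens in proportion to the angular error \cite[Cor.~5.4, Prop.~5.5]{source}. This leaves open what can be achieved when the same $m$ observations must supply both the sketch and the calibration.

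\paragraph{A simple example.}
Under the target the index has mean $\nu=\sqrt r\,\mu$. Suppose that the response is pure noise whose scale jumps when the index passes a level somewhat below $\nu$. Most of the target lies beyond the jump, while the source gets there about once in $e^{\nu^2/2}$ draws. A few such draws suffice for someone who knows $\beta$. Finding $\beta$ should take about $d$ of them, so one expects the dimension to \emph{multiply} the cost. When $d\ge m$ the index is out of reach, and it seems that one must return to full weighting.

\paragraph{What remains when the index cannot be learned.}
The last inference is wrong. Consider the probability of a score event as a function of the known coordinate $\ip aX$. Whatever the link and the index, this function is a Gaussian smoothing of a bounded function, because $\ip aX$ is a noisy copy of the index. It can therefore be extrapolated beyond the range of the sample, by weights of both signs. The mere existence of a good sketch has a value, and we compute it.

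\paragraph{This paper.}
Fix $r\in(0,1)$ and define $\theta>0$ by $\cosh\theta=1/r$. The shift is known, the link is arbitrary, and all we know of the index is that $\ip a\beta^2\le r$. Every result is asymptotic as $m\to\infty$.
\begin{enumerate}[leftmargin=1.8em,itemsep=2pt]
\item \textbf{The minimax error (Theorem~\ref{thm:main}).} Up to $o(1)$, the best threshold rule has the coverage error of an oracle who knows the index and has $n$ observations. Here $n=m^{\tanh\theta/\theta}$ if $d\ge m$, and $n=m/d$ if $d$ is below an explicit power of $m$. For the remaining dimensions our bounds on $\log n$ differ by at most a factor of two.
\item \textbf{Signed weights beat learned sketches (Propositions~\ref{prop:signed} and \ref{prop:positive}).} Let $d\ge m$ and let $\KL/\log m$ tend to a limit strictly between $1$ and $\sinh\theta/\theta$. Signed weights then calibrate consistently. Every learned sketch whose ratio has second moment at most $m$, linear or not, has worst-case leakage tending to one.
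\item \textbf{Other set shapes do not help (Theorem~\ref{thm:sets}).} Beyond the threshold of either exact regime, every uniformly valid set-valued rule has diverging expected length, even when the response is independent of the covariates.
\item \textbf{A query barrier in low dimension (Theorem~\ref{thm:sq}).} For estimating target coverage with polynomially many statistical queries, the equivalent size is $m^{\tanh\theta/\theta}$ for every $d\ge\log^3m$.
\end{enumerate}

\paragraph{Organisation.}
Section~\ref{sec:background} sets up the model and the oracle benchmark. Section~\ref{sec:main} states the main theorem and gives the rules, Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:sq} treats statistical queries, and Section~\ref{sec:disc} lists open problems. The appendices contain the facts on Hermite functions (\ref{app:hermite}) and three deferred proofs (\ref{app:learn}--\ref{app:sq}).

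\section{Related work}

The model and the question come from \cite{source}. The leakage lower bound there (Theorem~6.1) concerns a prescribed, insufficient sketch and threshold rules that see only sketched data. In our problem a sufficient sketch exists and the rule sees all covariates. The lower bounds of order $\sqrt{(1+\chi^2)/m}$ in \cite{isaev,pournaderi} concern bounded ratios and impose no index structure. Our benchmark with a known index is a Gaussian instance of the cutoff of Chatterjee and Diaconis \cite{chatterjee}, and we claim no novelty for it.

Stojanov et al.\ \cite{stojanov} weight on a sufficient projection. D'Amour and Franks \cite{damour} and Clivio et al.\ \cite{clivio} study bias-free representations for Gaussian covariates and single-index outcomes, and the latter show that the outcome index optimises overlap within a family of such representations. These are population statements. Jiao et al.\ \cite{jiao} give finite-sample upper bounds for weighting on a learned representation under bounded ratios. We know of no earlier sharp sample-size threshold for an unknown representation.

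Several of our tools are borrowed. Choosing signed weights by balancing bias against variance is the minimax linear method \cite{donoho,hirshberg}. Kim \cite{kim} used Hermite functions in lower bounds for Gaussian mixtures, and Polyanskiy and Wu \cite{polyanskiy} used dilated Hermite functions and Mehler's formula to diagonalise Gaussian smoothing, as we do in Lemma~\ref{lem:mehler}. Batenkov, Demanet and Mhaskar \cite{batenkov} study the related problem of extrapolating an entire function seen through a decaying window. Hiding a moment-matched perturbation along a random direction is the method of Diakonikolas, Kane and Stewart \cite{dks}, applied to single-index models by Damian et al.\ \cite{damian}. We use the second-moment method \cite{ingster} and the correlation argument of Feldman et al.\ \cite{feldman}. What differs here is that the hidden direction must keep a constant correlation with the known shift. Two candidate indices therefore overlap by about $r$ rather than $0$. Matching ordinary moments then does not give the threshold for $d\ge m$, which is set by the turning point of the dilated Hermite functions.

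\section{Background: calibration with a known index}\label{sec:background}

\subsection{Notation and conventions}

We write $\gamma$ for the law $N(0,1)$, $\varphi$ for its density, $\bar\Phi$ for its upper tail, and $G$ for a variable with this law. A subscript $\gamma$ refers to $L^2(\gamma)$; other norms and unmarked integrals refer to Lebesgue measure. The orthonormal Hermite polynomials are $H_k$, and $h[k]=\ip h{H_k}_\gamma$. For $|c|\le1$ put $\OU_ch(u)=\E\,h(cu+\sqrt{1-c^2}\,G)$. Then $\OU_cH_k=c^kH_k$, and for standard normal $G,G'$ with correlation $c$,
\[
\En_h(c):=\E\,h(G)h(G')=\sum_{k\ge0}h[k]^2c^k .
\]
Throughout, $r\in(0,1)$ and $\alpha\in(0,\frac12]$ are fixed, $\cosh\theta=1/r$, and
\[
\rho=\sqrt r,\qquad \nu=\rho\mu,\qquad \ls=\frac{\tanh\theta}{\theta},\qquad \lambda_0=\frac{2}{2+\log(1/r)} .
\]
Limits are taken as $m\to\infty$ along arbitrary sequences $d\ge2$ and $\mu\ge0$, so they are uniform in both. The constant $C$ may change between lines and does not depend on $m$, $d$ or $\mu$.

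\subsection{Setting}

The laws $P_X=N(0,I_d)$ and $Q_X=N(\mu a,I_d)$ are known, with $\norm a=1$, so $\KL=\mu^2/2$. Under both the source $P$ and the target $Q$,
\[
Y\mid X=x\ \sim\ K(\ip\beta x,\cdot).
\]
The class $\Kc$ consists of all pairs $(\beta,K)$ with $\norm\beta=1$, $\ip a\beta^2\le r$ and $K$ an atomless Markov kernel on $\R$. We observe $m$ independent source pairs. This is the total budget for training and calibration.

The score is $S=|Y|$. Our upper bounds hold equally for any fixed score whose conditional law is atomless and depends only on the index. Put $h_q(t)=\Prob\{S\le q\mid\ip\beta X=t\}$ and $F(q)=Q\{S\le q\}$. We use the loss of \cite[Thms.~3.2(b), 6.1]{source}:
\[
\Rc:=\inf_{\hat q}\ \sup_{(\beta,K)\in\Kc}\ \E\,\bigl|F(\hat q)-(1-\alpha)\bigr|,
\]
where $\hat q\in[-\infty,\infty]$ is any randomised function of the sample. The useless rule $\hat q=\infty$ has error $\alpha$. For $n\ge1$ define
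\[
\tau(n):=\bar\Phi\bigl(\sqrt{2\log n}-\nu\bigr),\qquad \Psi(n):=\min\{\alpha,\ \tau(n)/2\}.
\]
Thus $\tau(n)$ is roughly the target mass that lies beyond the largest of $n$ source indices.

\subsection{The price of shift for the oracle}

\begin{definition}
An estimator $\widehat F$ is a \emph{bracket of width $\tau$} if $\widehat F-\varepsilon\le F\le\widehat F+\tau+\varepsilon$ on $\R$, where $\varepsilon\ge0$ tends to zero in probability, uniformly over the model.
\end{definition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*),leftmargin=1.8em,itemsep=1pt]
\item For a bracket and $p\in[0,1]$, the threshold $\hat q_p=\inf\{q:\widehat F(q)\ge p\}$ satisfies $p-\varepsilon\le F(\hat q_p)\le p+\tau+\varepsilon$. Hence some rule has error at most $\min\{\alpha,\tau/2\}+o(1)$.
\item If $\widehat F(q)=m^{-1}\sum_iV_i\ind\{S_i\le q\}$ for i.i.d.\ pairs $(V_i,S_i)$, then $\E\sup_q|\widehat F(q)-\E\widehat F(q)|\le4(\E V_1^2/m)^{1/2}$.
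\item Let $w_s(t)=e^{st-s^2/2}$ and $v_s=\min\{w_s,M\}$ with $M\ge1$. Then $\norm{v_s}_\gamma^2\le M$, $\norm{v_s'}_\gamma^2\le s^2M$ and $\int(w_s-v_s)\,\mathrm d\gamma\le\bar\Phi(\sqrt{2\log M}-|s|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every $q$ with $\widehat F(q)\ge p$ has $F(q)\ge p-\varepsilon$, and every $q<\hat q_p$ has $F(q)\le p+\tau+\varepsilon$. Continuity of $F$ on $[-\infty,\infty]$ gives the two bounds. Now use either $p=1-\alpha-\tau/2$ or $\hat q=\infty$.

(b) Symmetrise, sort the scores, and apply Doob's $L^2$ inequality to the partial sums.

(c) Use $v_s^2\le Mw_s$ and $|v_s'|\le|s|v_s$. For the last bound take $s\ge0$. Since $w_s(t)\le e^{t_+^2/2}$, clipping occurs only where $t>\sqrt{2\log M}$, and $w_s\,\mathrm d\gamma$ is the law $N(s,1)$.
\end{proof}

\begin{proposition}[Known index]\label{prop:oracle}
If $\beta$ is known and $\ip a\beta=\rho$, the minimax error over $K$ is $\Psi(m)+o(1)$.
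\end{proposition}

For the upper bound, use the clipped sketched weights $V_i=v_\nu(\ip\beta{X_i})$ with $M=m/\log m$. By Lemma~\ref{lem:basic} they give a bracket of width $\tau(m)$. The lower bound is proved in Section~\ref{sec:threshold}.

\section{Calibration with an unknown index}\label{sec:main}

\subsection{Main result}

\begin{theorem}[The price of not knowing the sketch]\label{thm:main}
Fix $r\in(0,1)$ and $\alpha\in(0,\frac12]$. The following hold as $m\to\infty$, uniformly in $\mu\ge0$ and in the stated range of $d$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=1pt]
\item If $d\ge m$, then $\Rc=\Psi(m^{\ls})+o(1)$.
\item If $2\le d\le m^{1-\lambda_0}$, then $\Rc=\Psi(m/d)+o(1)$.
\item For every $d\ge2$,
\[
\Psi\bigl(\max\{m/d,\,m^{\lambda_0}\}\bigr)-o(1)\ \le\ \Rc\ \le\ \Psi\bigl(\max\{m/d,\,m^{\ls}\}\bigr)+o(1).
\]
\end{enumerate}
\end{theorem}

The upper bounds follow from Propositions~\ref{prop:signed} and \ref{prop:learn} with Lemma~\ref{lem:basic}(a). The lower bounds are in Section~\ref{sec:lower}. Part (ii) is a case of (iii). Since $\theta\coth\theta\le1+\theta\le2+\log\cosh\theta$, we have $\lambda_0\le2\ls$, so the two exponents in (iii) are within a factor of two.

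Because $\nu^2/2=r\,\KL$ and $\ls/r=\sinh\theta/\theta$, part (i) gives the threshold in the abstract. If $d\ge m$ and $\KL/\log m$ converges, then $\Rc\to0$ when the limit is below $\sinh\theta/\theta$, and $\Rc\to\alpha$ when it is above. Table~\ref{tab:values} lists some values.

\begin{table}[ht]\centering\small
\begin{tabular}{cccccc}
\toprule
&\multicolumn{3}{c}{critical value of $\KL/\log m$}\\
$r$ & full weighting & unknown index, $d\ge m$ & known index & $\ls$ & $\lambda_0$\\
\midrule
0.49 & 1 & 1.33 & 2.04 & 0.650 & 0.737\\
0.10 & 1 & 3.32 & 10 & 0.332 & 0.465\\
0.01 & 1 & 18.9 & 100 & 0.189 & 0.303\\
\bottomrule
\end{tabular}
\caption{Part of the gain from a sufficient sketch survives when the sketch cannot be learned. The value $r=0.49$ is the one used in experiment E1 of \cite{source}.}\label{tab:values}
\end{table}

\subsection{Signed weights along the shift}\label{sec:signed}

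For $\ell>0$ the dilated Hermite functions
\[
\psi_k(t)=\ell^{-1/2}H_k(t/\ell)\sqrt{\varphi(t/\ell)}
\]
form an orthonormal basis of $L^2(\R)$, and $|\psi_k|\le\ell^{-1/2}$ \cite{indritz}. For $L>0$ let $\Ic_L=\{k\ge0:k+\frac12\le L^2/(4\ell^2)\}$, and let $\Proj_L$ be the orthogonal projection onto the span of $\{\psi_k:k\in\Ic_L\}$. Both halves of Theorem~\ref{thm:main}(i) rest on the next two lemmas, proved in Appendix~\ref{app:hermite}. The first says that this span lives on $[-L,L]$ and contains, approximately, every smooth bump inside that interval.

\begin{lemma}[Turning point]\label{lem:turn}
Fix $\ell>0$ and a smooth probability density $\eta$ supported in $[-1,1]$. Put $\delta_L=L^{-1/4}$ and $\eta_s(t)=L^{1/3}\eta(L^{1/3}(t-s))$. As $L\to\infty$, both of the following are $O(L^{-p})$ for every $p$:
\[
\text{\rm(a)}\quad\max_{k\in\Ic_L}\int_{|t|\ge L+\delta_L}|\psi_k|,\qquad\qquad
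\text{\rm(b)}\quad\sup_{|s|\le L-\delta_L}\norm{\eta_s-\Proj_L\eta_s}_1 .
\]
\end{lemma}

\begin{lemma}[Diagonalisation]\label{lem:mehler}
Take $\ell^2=\frac12\tanh\theta$ and $\sigma_k^2=(2\pi r)^{-1/2}e^{-(k+1/2)\theta}$. Then $\norm{\psi_k}_1^2\le C(k+1)$, and for bounded measurable $f,h$,
\begin{equation}\label{eq:diag}
\ip{\OU_\rho f}{\OU_\rho h}_\gamma=\sum_{k\ge0}\sigma_k^2\Bigl(\int f\psi_k\Bigr)\Bigl(\int h\psi_k\Bigr).
\end{equation}
Moreover $k\in\Ic_L$ if and only if $\sigma_k^2\ge(2\pi r)^{-1/2}e^{-L^2/(2\ls)}$.
\end{lemma}

The exponent can be read off here. A sample of size $m$ resolves the modes with $\sigma_k^2\gg1/m$, and these modes fill the interval $|t|\le\sqrt{2\ls\log m}$.

\paragraph{Procedure.} Take $\ell^2=\frac12\tanh\theta$ and $L^2=2\ls\log(m/\log^2m)$.
\begin{enumerate}[leftmargin=1.8em,itemsep=1pt]
\item Put $g_0(t)=\varphi(t-\nu)\ind\{|t|\le L-\delta_L\}$ and smooth it to $g=\int g_0(s)\eta_s\,\mathrm ds$.
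\item Form the weight function $v=\sum_{k\in\Ic_L}\sigma_k^{-2}\bigl(\int g\psi_k\bigr)\OU_\rho\psi_k$, which has $O(\log m)$ terms.
\item Return $\widehat F(q)=m^{-1}\sum_iv(\ip a{X_i})\ind\{S_i\le q\}$.
\end{enumerate}

\begin{proposition}\label{prop:signed}
For every $d$, this estimator is a bracket of width $\tau(m^{\ls})$.
\end{proposition}
\begin{proof}
\emph{Variance.} By \eqref{eq:diag} the functions $\OU_\rho\psi_k$ are orthogonal in $L^2(\gamma)$, with norms $\sigma_k$. Since $\norm g_2\le\norm\varphi_2\le1$,
\begin{equation}\label{eq:var}
\norm v_\gamma^2=\sum_{k\in\Ic_L}\sigma_k^{-2}\Bigl(\int g\psi_k\Bigr)^2\le\sqrt{2\pi r}\,\frac m{\log^2m}.
\end{equation}
Lemma~\ref{lem:basic}(b) gives $\E\sup_q|\widehat F(q)-\E\widehat F(q)|\to0$.

\emph{Bias.} Let $c=\ip a\beta\in[-\rho,\rho]$ and $\tilde h_q=\OU_{c/\rho}h_q$, which takes values in $[0,1]$. Then
\[
P\{S\le q\mid\ip aX=u\}=\OU_ch_q(u)=\OU_\rho\tilde h_q(u),\qquad F(q)=\E\,h_q(c\mu+G)=\E\,\tilde h_q(\nu+G).
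\]
By \eqref{eq:diag}, $\E\widehat F(q)=\ip v{\OU_\rho\tilde h_q}_\gamma=\int\tilde h_q\,\Proj_Lg$. Lemma~\ref{lem:turn}(b) gives $\norm{\Proj_Lg-g}_1\to0$. The function $g_0$ has total variation at most $2\varphi(0)<1$, so $\norm{g-g_0}_1\le L^{-1/3}$. Thus $\E\widehat F(q)=\int\tilde h_qg_0+o(1)$ uniformly. Finally,
\[
0\le F(q)-\int\tilde h_qg_0\le\bar\Phi(L-\delta_L-\nu)+\bar\Phi(L-\delta_L)=\tau(m^{\ls})+o(1).\qedhere
\]
\end{proof}

\begin{remark}[Sufficient subspaces of any dimension]
The proposition still holds if the score depends on $X$ through its projection on an unknown subspace $V$ of any dimension, provided the projection $a_V$ of $a$ has $\norm{a_V}^2\le r$. Take a unit vector $\beta\in V$ with $a_V\in\R\beta$. The other coordinates of $X$ in $V$ are not shifted and are independent of $(\ip aX,\ip\beta X)$, so the proof is unchanged.
\end{remark}

\subsection{Learning the index}

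In lower dimension one can do better. The rule searches for the direction on which the score depends most strongly. If the dependence is significant, that direction is accurate and clipped sketched calibration along it works. If it is not, the link is nearly flat as far out as $\sqrt{2\log(m/d)}$, and the unweighted scores can be used.

\begin{proposition}\label{prop:learn}
If $m/d\ge m^c$ for a fixed $c>0$, there is a bracket of width $\tau(m/d)$.
\end{proposition}
\begin{proof}
Appendix~\ref{app:learn}.
\end{proof}

\subsection{What nonnegative weights can do}

A sketch $T$ enters the procedure of \cite{source} through the weight $(\mathrm dQ_Z/\mathrm dP_Z)\circ T$. This weight is nonnegative and has mean one, and the calibration bound \cite[Cor.~4.13]{source} is informative only if its second moment is below $m$. Such weights must either learn the index or pay for the whole shift.

\begin{proposition}\label{prop:positive}
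Fix $\varepsilon\in(0,1)$. Suppose that $d\to\infty$, $\log m\le(1-\varepsilon)\mu^2/2$ and $\log(m/d)\le(1-\varepsilon)\nu^2/2$. Let $\hat v:\R^d\to[0,\infty)$ be any function learned from $m$ source pairs, with $\int\hat v\,\mathrm dP_X=1$ and $\int\hat v^2\,\mathrm dP_X\le m$. Then
\[
\sup_{\Kc}\ \E\,\Bigl|\int\hat v(x)\ind\{|y|\le1\}\,\mathrm dP(x,y)-F(1)\Bigr|\ \to\ 1 .
\]
\end{proposition}
\begin{proof}
Appendix~\ref{app:positive}.
\end{proof}

For the weight of a sketch, the absolute value is at most the leakage $\Delta_T$ of \cite{source}, which is the total variation distance between the target law and the reweighted source law of $(Z,Y)$. For $d\ge m$ the condition on $m/d$ is automatic. This proves the second claim of the introduction.

\section{The loss is unavoidable}\label{sec:lower}

\paragraph{Idea of the construction.}
We change the response law where the index exceeds a level $L$, and hide the index among many directions that have correlation $\rho$ with $a$. A change with profile $h$ can be detected in two ways. It can be seen along $a$, with signal $m\En_h(r)$, or by a search for the index, with signal $m\En_h(1)/d$. A plain step is too visible along $a$. We therefore add a ripple that cancels its low modes. The ripple is uniformly small because those modes hardly reach past $L$.

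\subsection{Hidden steps}

\begin{lemma}\label{lem:steps}
Let $n\to\infty$. For each of the following two requirements there are $L=\sqrt{2\log n}+o(1)$ and $h\le1$ with $\norm{h-\ind_{(L,\infty)}}_\infty\to0$ that satisfy it:
\begin{enumerate}[label=(\alph*),leftmargin=1.8em,itemsep=1pt]
\item $\En_h(r)=o(n^{-1/\ls})$ and $\En_h(1)=o(1)$;
\item $\En_h(r)=o(n^{-1/\lambda_0})$ and $\En_h(1)=o(1/n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case we choose $\ell$ and $L_0$, and put $L=L_0+\delta_{L_0}$, $b=\ind_{(L,\infty)}$ and $\Ic=\Ic_{L_0}$. Let $\epsilon=\max_{k\in\Ic}\int_{|t|\ge L}|\psi_k|$. Since $|\Ic|=O(L^2)$, Lemma~\ref{lem:turn}(a) gives $|\Ic|\epsilon\to0$. At the end, dividing $h$ by $1+\norm{h-b}_\infty$ ensures $h\le1$.

(a) Take $\ell^2=\frac12\tanh\theta$, $L_0^2=2\log n+4\ls\log\log n$ and
\[
h=b-\sum_{k\in\Ic}\Bigl(\int b\psi_k\Bigr)\psi_k .
\]
Then $\norm{h-b}_\infty\le\ell^{-1/2}|\Ic|\epsilon\to0$, and hence $\En_h(1)=\norm h_\gamma^2\to0$. By Lemma~\ref{lem:mehler},
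\[
\En_h(r)=\norm{\OU_\rho h}_\gamma^2=\sum_{k\notin\Ic}\sigma_k^2\Bigl(\int b\psi_k\Bigr)^2\le C\sum_{k\notin\Ic}(k+1)\sigma_k^2\le CL_0^2e^{-L_0^2/(2\ls)}\le\frac{Cn^{-1/\ls}}{\log n}.
\]

(b) Take $\ell=1$ and $L_0^2=2\log n$, so that $\psi_k=H_k\sqrt\varphi$. For $k\in\Ic$ we have $|b[k]|\le\epsilon\sqrt{\varphi(L)}$. The entries of the matrix $A=(\int_{-L}^L\psi_j\psi_k)_{j,k\in\Ic}$ are within $\epsilon$ of those of the identity. So for large $n$ the system $Ac=(b[k])_{k\in\Ic}$ has a solution with $\max_k|c_k|\le2\epsilon\sqrt{\varphi(L)}$. Put
\[
h=b-\ind_{[-L,L]}\sum_{k\in\Ic}c_kH_k .
\]
On $[-L,L]$ we have $|H_k|\le\varphi(L)^{-1/2}$, so $\norm{h-b}_\infty\le2|\Ic|\epsilon\to0$. Next, $\En_h(1)\le\bar\Phi(L)+\sum_kc_k^2=o(1/n)$. By construction $h[k]=0$ for $k\in\Ic$, and therefore
\[
\En_h(r)\le r^{L_0^2/4-1/2}\,\En_h(1)=o\bigl(n^{-1-\frac12\log(1/r)}\bigr)=o(n^{-1/\lambda_0}).\qedhere
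\]
\end{proof}

Rotate so that $a$ is the first coordinate vector. Let $K_0=N(0,1)$, and let $P_0$ be the \emph{pure-noise} source law, under which $Y\sim K_0$ is independent of $X$. Fix a law $K_1$ with $\mathrm dK_1/\mathrm dK_0\le B<\infty$. For $h$ as in Lemma~\ref{lem:steps} and $\xi\in\{-1,1\}^{d-1}$ define
\begin{equation}\label{eq:alt}
\beta_\xi=\Bigl(\rho,\ \sqrt{\tfrac{1-r}{d-1}}\ \xi\Bigr),\qquad K(t,\cdot)=(1-h(t))K_0+h(t)K_1 .
\end{equation}
For large $n$ we have $-1/B\le h\le1$, so $(\beta_\xi,K)\in\Kc$. Call its source law $P_\xi$. For every $\xi$ the target law of $Y$ is
\begin{equation}\label{eq:target}
(1-\tilde\tau)K_0+\tilde\tau K_1,\qquad\tilde\tau=\E\,h(\nu+G)=\tau(n)+o(1).
\end{equation}
From now on $\xi,\xi'$ are independent and uniform, and $z=\ip\xi{\xi'}/(d-1)$.

\begin{lemma}[Indistinguishability]\label{lem:mix}
If $\epsilon:=\max\{m\En_h(r),\,m\En_h(1)/d\}\to0$, then the total variation distance between $\E_\xi P_\xi^{\otimes m}$ and $P_0^{\otimes m}$ tends to zero.
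\end{lemma}
\begin{proof}
Let $\Lambda_\xi=\mathrm dP_\xi/\mathrm dP_0$. Since $\ip{\beta_\xi}{\beta_{\xi'}}=r+(1-r)z$,
\begin{equation}\label{eq:cross}
\E_{P_0}(\Lambda_\xi-1)(\Lambda_{\xi'}-1)=\chi^2(K_1\|K_0)\,\En_h\bigl(r+(1-r)z\bigr),\qquad\chi^2(K_1\|K_0)\le B .
\end{equation}
Put $y=\min\{1,|z|/r\}$. Then $|r+(1-r)z|\le r^{1-y}$. This is clear if $y=1$, and otherwise $r^{1-y}\ge r+|z|\log(1/r)\ge r+(1-r)|z|$. H\"older's inequality applied to the Hermite series gives
\begin{equation}\label{eq:holder}
\bigl|\En_h\bigl(r+(1-r)z\bigr)\bigr|\le\En_h(r)^{1-y}\,\En_h(1)^y ,
\end{equation}
and the right side is at most $\epsilon d^y/m$.

We claim that $d^y\le3+2dy^2$ on $[0,1]$. This is clear when $y\log d\le1$. On $[1/\log d,1]$ the function $d^y/y^2$ is log-convex, and its endpoint values $e\log^2d$ and $d$ are at most $2d$. Hence $d^y\le3+4(d-1)z^2/r^2$. A normalised sum of random signs satisfies $\E e^{s(d-1)z^2}\le(1-2s)^{-1/2}$ for $0\le s<\frac12$. Therefore
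\[
1+\chi^2\bigl(\E_\xi P_\xi^{\otimes m}\,\|\,P_0^{\otimes m}\bigr)=\E_{\xi,\xi'}\bigl(\E_{P_0}\Lambda_\xi\Lambda_{\xi'}\bigr)^m\le\E\,e^{B\epsilon d^y}\le\frac{e^{3B\epsilon}}{\sqrt{1-8B\epsilon/r^2}}\ \to\ 1.\qedhere
\]
\end{proof}

The hypothesis of Lemma~\ref{lem:mix} holds in the two cases
\begin{equation}\label{eq:cases}
d\ge m\ \text{ and }\ n=m^{\ls};\qquad\qquad d\ge2\ \text{ and }\ n=\max\{m/d,\,m^{\lambda_0}\},
\end{equation}
by parts (a) and (b) of Lemma~\ref{lem:steps} respectively.

\subsection{Threshold rules}\label{sec:threshold}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main} and Proposition~\ref{prop:oracle}]
Take $n$ from \eqref{eq:cases} and write $\tau=\tau(n)$. Let $F_0$ be the distribution function of $|Y|$ under $K_0$. Fix an integer $J\ge3$, and cut each of $[0,1/J]$ and $[1-1/J,1]$ into $J$ equal intervals, which we call low and high bands. For each band $I$ use \eqref{eq:alt} with $K_1=K_0(\,\cdot\mid F_0(|Y|)\in I)$, for which $B=J^2$. By \eqref{eq:target}, a threshold $q$ with $F_0(q)=u$ has target coverage $c_I(u)+o(1)$, where
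\[
c_I(u)=(1-\tau)u+\tau\,|I\cap[0,u]|/|I| .
\]
Pair the $j$th low band with the $j$th high band. Any $u\in[0,1]$ is interior to a band of at most one pair. For every other pair there are three possibilities.
\begin{itemize}[itemsep=0pt]
\item If $u$ is between the two bands, the two values $c_I(u)$ differ by $\tau$.
\item If $u$ is above both, each value is at least $1-1/J$.
\item If $u$ is below both, each value is at most $1/J$.
\end{itemize}
Since $\alpha\le\frac12$, the average of $|c_I(u)-(1-\alpha)|$ over such a pair is at least $\Psi(n)-1/J$. The average over all $2J$ bands is thus at least $\Psi(n)-2/J$, for every $u$.

Now let $\hat q$ be any rule. Its worst-case error is at least its average error over $I$ and $\xi$. The loss is bounded and does not depend on $\xi$. By Lemma~\ref{lem:mix} we may therefore replace each of the $2J$ mixtures by $P_0^{\otimes m}$ at a cost of $o(1)$. This gives $\Rc\ge\Psi(n)-2/J-o(1)$, and $J$ is arbitrary.

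For a known index use the same kernels with $h=\ind_{(L,\infty)}$ and $L=\sqrt{2\log m}$. Each sample law is within $m\bar\Phi(L)=o(1)$ of $P_0^{\otimes m}$ in total variation, so the argument applies with $n=m$.
\end{proof}

\begin{remark}[Lipschitz links do not move the threshold]
The proof of Lemma~\ref{lem:steps}(a) uses only that $0\le b\le1$ and $b=0$ on $(-\infty,L]$. So we may take the ramp $b(t)=\min\{1,s(t-L)_+\}$ for any fixed $s>0$. The identity $2\ell\psi_k'=\sqrt k\,\psi_{k-1}-\sqrt{k+1}\,\psi_{k+1}$ shows that the derivative of the ripple also tends to zero uniformly. The kernel is then $(s+o(1))$-Lipschitz in total variation, as in \cite[Prop.~5.5]{source}, and $\tilde\tau\to1$ when $\nu-L\to\infty$. For $d\ge m$ the critical ratio $\sinh\theta/\theta$ is therefore unchanged under any fixed positive Lipschitz bound.
\end{remark}

\subsection{Arbitrary set-valued rules}

A general rule can reach exact coverage by returning $\R$ with probability $1-\alpha$, so we must also measure length. Let $\Cset(x)\subseteq\R$ be any jointly measurable randomised function of $x$ and the sample, with Lebesgue measure $|\Cset(x)|$. It may learn its own score. Probabilities below are over the sample, the randomisation and a target test pair.

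\begin{theorem}\label{thm:sets}
Suppose either that $d\ge m$ and $n=m^{\ls}$, or that $d\le m^{1-\lambda_0}$ and $n=m/d$. Suppose also that $\tau(n)\to\tau_\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em,itemsep=1pt]
\item Let $\tau_\infty>\alpha$. If $\liminf_m\inf_{\Kc}\Prob\{Y\in\Cset(X)\}\ge1-\alpha$, then under pure noise
\[
\liminf_m\ \Prob\{|\Cset(X)|>A\}\ge\tau_\infty-\alpha\qquad\text{for every }A<\infty .
\]
In particular the expected length tends to infinity.
\item Let $\tau_\infty<\alpha$. Some threshold rule has coverage at least $1-\alpha$ on all of $\Kc$ for large $m$, and under pure noise its length is at most a constant with probability tending to one.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Use \eqref{eq:alt} with $K_1$ uniform on $[-A',A']$, for fixed $A'$. Since $h\le1$, the coverage under $(\beta_\xi,K)$ is at most $1-\tilde\tau+\E K_1(\Cset(X))$. Average over $\xi$. The test covariate is independent of $\xi$ and of the sample, so Lemma~\ref{lem:mix} shows that $\E K_1(\Cset(X))\ge\tau_\infty-\alpha-o(1)$ under pure noise. Now use $K_1(\mathcal C)\le\ind\{|\mathcal C|>A\}+A/(2A')$ and let $A'\to\infty$.

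(b) Take a bracket of width $\tau(n)$ and fix $p\in(1-\alpha,1-\tau_\infty)$. By Lemma~\ref{lem:basic}(a), $\E F(\hat q_p)\ge p-o(1)$ uniformly. Under pure noise, $F_0(\hat q_p)$ stays below a constant less than one with probability tending to one.
\end{proof}

\section{The same threshold for statistical queries}\label{sec:sq}

The rule of Proposition~\ref{prop:learn} searches the whole sphere. In the statistical query model this expense cannot be avoided. An algorithm in that model submits functions $f:\R^d\times\R\to[0,1]$, adaptively and possibly at random. The oracle $\mathrm{VSTAT}(m)$ of \cite{feldman}, which imitates a sample of size $m$, returns any number within
\[
\max\bigl\{1/m,\ \sqrt{p(1-p)/m}\bigr\}\quad\text{of}\quad p=\E_Pf .
\]
Finitely many queries cannot locate a quantile of an arbitrary law. We therefore consider the task of estimating $F(1)$, the target coverage of a given threshold. Let $\Rc_N$ be the least expected absolute error achievable with $N$ queries, in the worst case over $\Kc$ and over valid oracles.

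\begin{theorem}\label{thm:sq}
If $N\ge4\log m$ and $\log(Nm)\log m=o(d)$, then $\Rc_N=\frac12\tau(m^{\ls})+o(1)$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:sq}.
\end{proof}

The condition on $d$ holds for every polynomial $N$ once $d\ge\log^3m$. For example, let $\log^3m\le d\le m^{o(1)}$, and let $\KL/\log m$ converge to a number strictly between $\sinh\theta/\theta$ and $\cosh\theta$. Then $m$ observations determine $F(1)$ consistently by Proposition~\ref{prop:learn}. Polynomially many queries do asymptotically no better than the guess $\frac12$.

\section{Discussion and open problems}\label{sec:disc}

\paragraph{How far sketching can go.}
The guarantee of \cite{source} for a sufficient sketch cannot be extended, uniformly over links, to learned sketches when $d$ grows like a power of $m$. No other procedure recovers it. This does not conflict with the experiments of \cite{source} in which a strong linear mean reveals the index, since our hard links are nearly flat where the source has its mass. In the other direction, learning a sketch is not the best use of the assumption that one exists: for $d\ge m$, signed weights tolerate a divergence larger by the factor $\sinh\theta/\theta$. Our remainders decay only like powers of $\log m$, and we make no claim about performance at moderate sample sizes.

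\paragraph{Open problems.}
First, we have not determined the exponent for $m^{1-\lambda_0}<d<m$. Lemma~\ref{lem:mix} suggests finding the smallest $L$ at which a perturbed step can have $\En_h(r)\ll1/m$ and $\En_h(1)\ll d/m$ together. Second, the constant $\sinh\theta/\theta$ comes from Mehler's formula, and we do not know what replaces it for non-Gaussian covariates. Third, the signed rule has no exact finite-sample validity of the kind that weighted exchangeability provides. It would be useful to have a version that does.

\appendix

\section{Proofs of Lemmas~\ref{lem:turn} and \ref{lem:mehler}}\label{app:hermite}

The operator $\Osc=-\ell^2\partial_t^2+t^2/(4\ell^2)$ satisfies $\Osc\psi_k=(k+\frac12)\psi_k$. For a Schwartz function $f=\sum_kc_k\psi_k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:l1}
\norm f_1^2\le C\int(1+t^2)f^2\le C\int f\,\Osc f=C\sum_k(k+\tfrac12)c_k^2 .
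\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:turn}]
(a) Let $k\in\Ic_L$ and $t_0=L+\delta_L/2$. On $[t_0,\infty)$ we have $\psi_k''=W\psi_k$ with
\[
W(t)\ge\frac{t^2-L^2}{4\ell^4}\ge\frac{L\delta_L}{4\ell^4}=:\kappa^2 .
\]
Each of the functions $f=\ell^{-1/2}e^{-\kappa(t-t_0)}\pm\psi_k$ is nonnegative at $t_0$, vanishes at infinity and satisfies $f''\le Wf$. It therefore has no negative minimum. So $|\psi_k(t)|\le\ell^{-1/2}e^{-\kappa(t-t_0)}$ on $[t_0,\infty)$. By parity the integral in (a) is at most $2\ell^{-1/2}\kappa^{-1}e^{-\kappa\delta_L/2}$, and $\kappa\delta_L=L^{1/8}/(2\ell^2)$.

(b) Put $E_s=s^2/(4\ell^2)$. In the variable $u=L^{1/3}(t-s)$,
\[
\Osc-E_s=L^{2/3}\Bigl(-\ell^2\partial_u^2+\frac{2(s/L)u+L^{-4/3}u^2}{4\ell^2}\Bigr).
\]
The coefficients in the parentheses and all their derivatives are bounded on $[-1,1]$, uniformly in $|s|\le L$ and $L\ge1$. Write $\eta_s=\sum_kc_k\psi_k$ and $y_k=k+\frac12-E_s$. For every integer $j\ge1$ it follows that
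\[
\sum_ky_k^{2j}c_k^2=\norm{(\Osc-E_s)^j\eta_s}_2^2\le C_jL^{4j/3+1/3}.
\]
If $k\notin\Ic_L$ and $|s|\le L-\delta_L$, then $y_k\ge(L^2-s^2)/(4\ell^2)\ge L^{3/4}/(4\ell^2)$, and hence $k+\frac12\le CL^2y_k$. By \eqref{eq:l1},
\[
\norm{\eta_s-\Proj_L\eta_s}_1^2\le CL^2\sum_{k\notin\Ic_L}y_kc_k^2\le C_jL^2\,L^{3(1-2j)/4}\,L^{4j/3+1/3}\le C_jL^{4-j/6}.
\]
Since $j$ is arbitrary, (b) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mehler}]
The bound on $\norm{\psi_k}_1$ is \eqref{eq:l1}. Mehler's formula states that
\[
\sum_ke^{-(k+1/2)\theta}\psi_k(t)\psi_k(t')=\frac1{\ell\sqrt{4\pi\sinh\theta}}\exp\Bigl(-\frac{(t^2+t'^2)\cosh\theta-2tt'}{4\ell^2\sinh\theta}\Bigr).
\]
We have $2\ell^2=\tanh\theta=\sqrt{1-r^2}$. Multiplying by $(2\pi r)^{-1/2}$ therefore gives
\[
\sum_k\sigma_k^2\psi_k(t)\psi_k(t')=\frac1{2\pi\sqrt{1-r^2}}\exp\Bigl(-\frac{t^2+t'^2-2rtt'}{2(1-r^2)}\Bigr),
\]
the standard bivariate normal density with correlation $r$. The series converges absolutely in $L^1(\R^2)$. Integrating against $f(t)h(t')$ gives \eqref{eq:diag}, because $\ip{\OU_\rho f}{\OU_\rho h}_\gamma=\ip f{\OU_rh}_\gamma$. The last claim follows from $\theta L^2/(4\ell^2)=L^2/(2\ls)$.
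\end{proof}

\section{Proof of Proposition~\ref{prop:learn}}\label{app:learn}

Put $n=m/d$. If $\nu>2\sqrt{2\log m}$, then $\tau(n)=1-o(1)$ and $\widehat F=0$ is a bracket. So assume that $\nu\le2\sqrt{2\log m}$, whence $\mu=O(\sqrt{\log m})$. Split the sample into halves, and let $\widehat P$ be the empirical law of the first.

\emph{Step 1: a measure of dependence.} Let $I_t=(t,\infty)$ for $t\ge0$ and $I_t=(-\infty,t)$ for $t<0$, and put $p_t=\bar\Phi(|t|)\le C\varphi(t)$. For a unit vector $b$ define
\[
\Gamma_{b,q}(t)=P\{\ip bX\in I_t,\ S\le q\}-p_tP\{S\le q\},\qquad D(b)^2=\sup_q\int\frac{\Gamma_{b,q}^2}{\varphi}.
\]
The conditional probability of $\{S\le q\}$ given $\ip bX$ is $\OU_{\ip b\beta}h_q$, and $\int_t^\infty H_k\,\mathrm d\gamma=\varphi(t)H_{k-1}(t)/\sqrt k$ for $k\ge1$. Hence
\begin{equation}\label{eq:D}
D(b)^2=\sup_q\sum_{k\ge1}\ip b\beta^{2k}\,\frac{h_q[k]^2}k .
\end{equation}
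In particular $D$ is continuous and $D(b)\le|\ip b\beta|\,D(\beta)$.

\emph{Step 2: estimating it.} Put $\epsilon^2=\log m/n$, which tends to zero. The events $\{X\in H,\ S\le q\}$, with $H$ a half-space or $\R^d$, have shatter coefficient at most $(m+1)^{d+2}$ on $m$ points. The relative Vapnik--Chervonenkis inequalities \cite[Thm.~5.1]{bbl} then show that, with probability at least $1-1/m$, every such event $A$ satisfies
\[
|\widehat P(A)-P(A)|\le C\bigl(\epsilon\sqrt{P(A)}+\epsilon^2\bigr).
\]
Work on this event. Define $t_*\le\sqrt{2\log m}$ by $\bar\Phi(t_*)=\epsilon^2$. Define $\widehat\Gamma$ and $\widehat D$ by replacing $P$ with $\widehat P$ and integrating only over $|t|\le t_*$. On that range $|\widehat\Gamma_{b,q}-\Gamma_{b,q}|\le C\epsilon\sqrt{p_t}$. Outside it $|\Gamma_{b,q}|\le p_t$, and $\int_{|t|>t_*}p_t^2/\varphi\le C\epsilon^2$. So for large $m$,
\[
\sup_b|\widehat D(b)-D(b)|\le C\epsilon(\log m)^{1/4}\le\kappa:=\frac{\log m}{\sqrt n}.
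\]
Let $\hat\beta$ maximise $\widehat D$ to within $\kappa$ over a countable dense subset of the sphere. Then
\begin{equation}\label{eq:angle}
\widehat D(\hat\beta)-\kappa\le D(\beta)\le\widehat D(\hat\beta)+2\kappa,\qquad\bigl(1-|\ip{\hat\beta}\beta|\bigr)D(\beta)\le3\kappa .
\end{equation}
Below, $v_s$ is the function of Lemma~\ref{lem:basic}(c) with $M=n/\log^8m$. Put $\tau'=\bar\Phi(\sqrt{2\log M}-\nu)$. Since $n\ge m^c$, we have $\tau'=\tau(n)+o(1)$.

\emph{Step 3: the case $\widehat D(\hat\beta)\ge\kappa\log^2m$.} By \eqref{eq:angle}, $\min_\pm\norm{\hat\beta\pm\beta}=O(1/\log m)$. So $\hat s=\mu\ip a{\hat\beta}$ satisfies
\[
|\hat s|\le\nu+o(1),\qquad\hat s\,\ip{\hat\beta}\beta=\mu\ip a\beta+o(1).
\]
The second relation says that the index has nearly the same law under $N(\hat s\hat\beta,I_d)$ as under $Q_X$. The score distribution function under $N(\hat s\hat\beta,I_d)$ is therefore $F+o(1)$, uniformly. Let $\widehat F(q)$ be the average of $v_{\hat s}(\ip{\hat\beta}{X_i})\ind\{S_i\le q\}$ over the second half. Conditionally on the first half, Lemma~\ref{lem:basic}(c) bounds the loss from clipping by $\tau'+o(1)$, and Lemma~\ref{lem:basic}(b) bounds the expected fluctuation by $C\sqrt{M/m}=o(1)$. This gives the bracket inequalities.

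\emph{Step 4: the case $\widehat D(\hat\beta)<\kappa\log^2m$.} Now $D(\beta)\le2\log^3m/\sqrt n$. Let $s=\mu\ip a\beta$, so that $|s|\le\nu$, and let $p=h_q[0]=P\{S\le q\}$. By \eqref{eq:D}, Cauchy--Schwarz and $\sum_kk\,v_s[k]^2=\norm{v_s'}_\gamma^2$,
\[
\bigl|\ip{v_s}{h_q}_\gamma-v_s[0]\,p\bigr|\le\norm{v_s'}_\gamma D(\beta)\le\frac{2\nu}{\log m}=o(1).
\]
Also $F(q)=\ip{w_s}{h_q}_\gamma$, so $0\le F(q)-\ip{v_s}{h_q}_\gamma\le1-v_s[0]\le\tau'$. Thus $F(q)\ge(1-\tau')p-o(1)$, and
\[
F(q)\le1-v_s[0](1-p)+o(1)\le(1-\tau')p+\tau'+o(1).
\]
In this case $\widehat F(q)=(1-\tau')\widehat P\{S\le q\}$ satisfies the bracket inequalities.\qed

\section{Proof of Proposition~\ref{prop:positive}}\label{app:positive}

The hypotheses imply $\mu\to\infty$. Put $\nu_1=\nu\sqrt{1-\varepsilon/2}$ and $A_\xi=\{x:\ip{\beta_\xi}x>\nu_1\}$. Let $Y$ be uniform on $[1,2]$ when $X\in A_\xi$, and uniform on $[0,1]$ otherwise. Then $F(1)=\bar\Phi(\nu-\nu_1)\to0$. It suffices to show that $\int_{A_\xi}\hat v\,\mathrm dP_X\to0$ in probability when $\xi$ is uniform.

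\emph{One weight serves few indices.} Fix $\delta\in(0,1)$. Choose $\zeta\in(0,1)$ and an integer $j$ such that
\[
\frac{r(1-\varepsilon/2)}{r+\zeta+1/j}>1-\varepsilon,
\]
and put $J=\lceil2j/\delta\rceil$. For a fixed weight $v$ that meets the constraints, let $\Xi(v)$ be the set of $\xi$ with $\int_{A_\xi}v\,\mathrm dP_X\ge\delta$. Suppose that $\Xi(v)$ contains $J$ points with pairwise overlaps $z\le\zeta$. Let $E$ be the set of $x$ that lie in at least $j$ of the corresponding sets $A_\xi$. Counting memberships gives $J\delta\le j+J\int_Ev\,\mathrm dP_X$, so $\int_Ev\,\mathrm dP_X\ge\delta/2$. The average of any $j$ of the $J$ indices has variance at most $r+\zeta+1/j$. By Cauchy--Schwarz and a union bound,
\[
\frac{\delta^2}4\le m\,P_X(E)\le2^J\exp\Bigl(\frac{(1-\varepsilon)\mu^2}2-\frac{\nu_1^2}{2(r+\zeta+1/j)}\Bigr)\to0 .
\]
This is impossible for large $m$, uniformly in $v$. A maximal family in $\Xi(v)$ with overlaps at most $\zeta$ thus has fewer than $J$ members. By Hoeffding's inequality, $\Xi(v)$ has uniform measure at most $Je^{-(d-1)\zeta^2/2}$.

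\emph{The sample does not find them.} The covariates are independent of $\xi$, and the responses depend on $\xi$ only through the bits $\ind_{A_\xi}(X_i)$. Each bit has entropy at most $C\nu^2e^{-\nu_1^2/2}$. The mutual information $I$ between $\xi$ and the sample is therefore at most $Cd\nu^2e^{-\varepsilon\nu^2/4}=o(d)$. Fano's inequality gives
\[
\Prob\{\xi\in\Xi(\hat v)\}\le\frac{I+\log2}{(d-1)\zeta^2/2-\log J}\to0 .
\]
Since $\delta$ was arbitrary, the proposition follows.\qed

\section{Proof of Theorem~\ref{thm:sq}}\label{app:sq}

\paragraph{Upper bound.}
Let $v$ be the weight of Section~\ref{sec:signed} and $V=v(\ip aX)$. By the proof of Proposition~\ref{prop:signed}, it suffices to estimate $\E_P[V\ind\{S\le1\}]$ to within $o(1)$ and add $\frac12\tau(m^{\ls})$. Let $J=\lceil\log_2m\rceil$, $A_0=\{|V|\le1\}$ and $A_j=\{2^{j-1}<|V|\le2^j\}$ for $1\le j\le J$. The event $|V|>2^J$ contributes at most $\norm v_\gamma^2/m=o(1)$.

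Submit the functions $2^{-j}V_\pm\ind_{A_j}\ind\{S\le1\}$. There are $2(J+1)\le N$ of them for large $m$. Project each answer onto the known interval $[0,P(A_j)]$. Its error is then at most $\sqrt{P(A_j)/m}$, whether or not $P(A_j)\ge1/m$. By Cauchy--Schwarz and \eqref{eq:var}, the total error is at most
\[
2\sum_{j\le J}2^j\sqrt{P(A_j)/m}\le2\sqrt{(J+1)(1+4\norm v_\gamma^2)/m}\to0 .
\]

\paragraph{Lower bound.}
Put
\[
\zeta^2=\frac{4\log(Nm)}{d-1},\qquad\omega=\frac{2\zeta\log m}r+2\log\log m,\qquad n=(me^\omega)^{\ls}.
\]
The hypothesis gives $\zeta\to0$ and $\omega=o(\sqrt{\log m})$, so $\tau(n)=\tau(m^{\ls})+o(1)$. Take $h$ from Lemma~\ref{lem:steps}(a) and the alternatives \eqref{eq:alt}. For large $m$ we have $\En_h(1)\le1$ and $\zeta\le r/2$, and \eqref{eq:holder} gives
\begin{equation}\label{eq:small}
\bigl|\En_h\bigl(r+(1-r)z\bigr)\bigr|\le(me^\omega)^{-(1-\zeta/r)}\le\frac1{m\log m}\qquad\text{whenever }|z|\le\zeta .
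\end{equation}
By Hoeffding's inequality, $\Prob\{|z|>\zeta\mid\xi\}\le2(Nm)^{-2}$.

Fix a query $f$, with mean $p_0$ under $P_0$ and $p_\xi$ under $P_\xi$. Let $\Xi$ be the set of $\xi$ for which $p_0$ is not a valid answer, and let $u$ be its uniform measure. If $p_0\in\{0,1\}$, then $\Xi$ is empty because $P_\xi\ll P_0$. Otherwise, for $\xi\in\Xi$,
\[
p_0(1-p_0)\le p_\xi(1-p_\xi)+|p_\xi-p_0|\le2m(p_\xi-p_0)^2 .
\]
Let $s_\xi$ be the sign of $p_\xi-p_0$, and put $Z=\E_\xi[\ind_\Xi(\xi)s_\xi(\Lambda_\xi-1)]$. Since $f$ has variance at most $p_0(1-p_0)$ under $P_0$,
\[
u\sqrt{\frac{p_0(1-p_0)}{2m}}\le\E_{P_0}[(f-p_0)Z]\le\sqrt{p_0(1-p_0)\,\E_{P_0}Z^2}.
\]
By \eqref{eq:cross} and \eqref{eq:small},
\[
\frac{u^2}{2m}\le\E_{P_0}Z^2\le B\Bigl(\frac{u^2}{m\log m}+\frac{2u}{(Nm)^2}\Bigr).
\]
Hence $u\le8B/(N^2m)$ once $\log m\ge4B$.

Let the oracle return $p_0$ whenever this is valid, and $p_\xi$ otherwise. Fix the randomness of the algorithm, and consider the $N$ queries it makes when every answer is the mean under $P_0$. By a union bound, all these answers are valid for all but an $o(1)$ fraction of $\xi$. So with probability $1-o(1)$ the output equals a random variable whose law depends on neither $\xi$ nor $K_1$. We may assume that the output lies in $[0,1]$. Apply this with $K_1$ uniform on $[0,1]$ and with $K_1$ uniform on $[1,2]$. By \eqref{eq:target} the two values of $F(1)$ differ by $\tau(n)+o(1)$. One of the two average errors is therefore at least $\frac12\tau(m^{\ls})-o(1)$.\qed

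\begin{thebibliography}{99}\small

\bibitem{batenkov} D.~Batenkov, L.~Demanet and H.~N. Mhaskar. Stable soft extrapolation of entire functions. \emph{Inverse Problems}, 35(1), 2019. arXiv:1806.09749.

\bibitem{bbl} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem{chatterjee} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28(2):1099--1135, 2018.

\bibitem{clivio} O.~Clivio, A.~D'Amour, A.~Franks, D.~Bruns-Smith, C.~Holmes and A.~Feller. Deconfounding scores and representation learning for causal effect estimation with weak overlap. In \emph{AISTATS}, 2026. arXiv:2604.00811.

\bibitem{damian} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee and J.~Bruna. Computational-statistical gaps in Gaussian single-index models, 2024. arXiv:2403.05529.

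\bibitem{damour} A.~D'Amour and A.~Franks. Deconfounding scores: feature representations for causal effect estimation with weak overlap, 2021. arXiv:2104.05762.

\bibitem{dks} I.~Diakonikolas, D.~M. Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem{donoho} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22(1):238--270, 1994.

\bibitem{feldman} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{Journal of the ACM}, 64(2), 2017.

\bibitem{hirshberg} D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Annals of Statistics}, 49(6):3206--3227, 2021.

\bibitem{indritz} J.~Indritz. An inequality for Hermite polynomials. \emph{Proceedings of the American Mathematical Society}, 12:981--983, 1961.

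\bibitem{ingster} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.

\bibitem{isaev} R.~Isaev, A.~Conrad, D.~Belomestny, E.~Moulines and S.~Samsonov. Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift, 2026. arXiv:2609.24929.

\bibitem{jiao} Y.~Jiao, L.~Kang, Y.~Xiang, J.~Z. Yang and F.~Zhou. Latent-space importance weighting under covariate shift, 2026. arXiv:2610.15571.

\bibitem{kim} A.~K.~H. Kim. Minimax bounds for estimation of normal mixtures. \emph{Bernoulli}, 20(4):1802--1818, 2014.

\bibitem{polyanskiy} Y.~Polyanskiy and Y.~Wu. Sharp regret bounds for empirical Bayes and compound decision problems, 2021. arXiv:2109.03943.

\bibitem{pournaderi} M.~Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift, 2026. arXiv:2609.33456.

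\bibitem{source} M.~Pournaderi. Sketched calibration for conformal prediction under covariate shift, 2026. arXiv:2610.09208.

\bibitem{stojanov} P.~Stojanov, M.~Gong, J.~G. Carbonell and K.~Zhang. Low-dimensional density ratio estimation for covariate shift correction. In \emph{AISTATS}, 2019.

\bibitem{tibshirani} R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es and A.~Ramdas. Conformal prediction under covariate shift. In \emph{Advances in Neural Information Processing Systems}, volume~32, 2019.

\end{thebibliography}
\end{document}
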